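# A short proof of the $O(\sqrt{\log k})$ approximation for minimum-ratio vertex cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Feige, Hajiaghayi and Lee: with arbitrary non-negative vertex capacities and product demands supported on $k\ge 2$ vertices, the minimum-ratio vertex cut can be approximated within a factor $O(\sqrt{\log k})$ in polynomial time.

The original proof rests on the structure theorem of Arora, Rao and Vazirani. We do not assume that theorem. Instead, we write down the required line embedding as an explicit function of one Gaussian vector, and analyze it with a union bound and a reflection. The argument uses no matchings, chaining, concentration of measure or flows.

The basic algorithm is randomized, and a known deterministic form of the Johnson–Lindenstrauss lemma removes the randomness. For unit capacities, the same embedding also gives a randomized $O(\sqrt{\log(2+\mathsf{opt})})$ pseudo-approximation for balanced vertex separators.

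## 1 Introduction

A *vertex separator* of a graph $G=(V,E)$ is a partition $(A,B,S)$ of $V$ in which no edge joins $A$ to $B$. A separator is useful for divide and conquer when $S$ is cheap and neither side holds too much of the graph. The *minimum-ratio vertex cut* problem combines these two aims in a single quotient, and algorithms for balanced separators and treewidth use it as their main subroutine.

Leighton and Rao [10] approximated this quotient within $O(\log n)$ on $n$-vertex graphs. Feige, Hajiaghayi and Lee [6] improved the factor to $O(\sqrt{\log k})$, where $k\le n$ is the number of vertices that carry demand. Their proof has three stages. A semidefinite program produces a metric on $V$, the metric is mapped to the real line, and a separator is extracted from the line. Most of the difficulty is in the middle stage, which they take from Arora, Rao and Vazirani [2].

In this paper we prove all three stages from first principles. The main contribution is the middle stage, which now takes about a page.

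### 1.1 Related work

The structure theorem of [2], whose analysis was sharpened by Lee [9], is proved by contradiction. If random projections fail to give two large well-separated sets, then they give large matchings of nearby points with very different projections. These matchings are chained into paths whose projections are too long to exist.

The simplest versions of this argument that we know are due to Rothvoss [14] and to Barak and Steurer [3]. They follow the expected maximum of a Gaussian projection over growing neighborhoods. They still need the random matchings, Gaussian concentration, and an induction on the radius. A further argument, sketched in [6, Appendix A.2], is needed to allow weights while keeping the dependence on $k$. From these proofs we borrow one observation: a maximum of projections onto short vectors varies slowly with the direction [14, Lemma 10].

Two recent papers are close in spirit to this one. Kolmogorov and Spalding-Jamieson [7] use padded decompositions to obtain Lipschitz approximations of Gaussian projections. Within a fast flow-based algorithm, this gives an $O(\sqrt\beta)$ pseudo-approximation for balanced separators, where $\beta=O(\log n)$ is the padding parameter. Our map can also be viewed as a Lipschitz approximation of a Gaussian projection, but it is given by a formula and needs no decomposition theorem. Spalding-Jamieson [15] obtains optimal line embeddings of Euclidean metrics from the dual of a matching problem defined by a random projection. The analysis there chains the matchings into a random walk.

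For the vertex problem, another route to $O(\sqrt{\log n})$ goes through the directed cuts of Agarwal, Charikar, Makarychev and Makarychev [1]. Relaxations with one vector and one scalar per vertex appear in [7] and, in a min-max form, in the work of Lau, Tung and Wang [8]. Our relaxation is of this kind, with a different normalization.

### 1.2 Results and techniques

Sections 2 and 3 contain the whole proof of the main result, Theorem 3.4. This is the general two-weight form [6, Theorem 3.12], which includes [6, Theorem 3.11]. Beyond elementary probability, the proof relies only on the polynomial-time solvability of semidefinite programs.

The relaxation supplies vectors $x_v$ for which $d(u,v)=\|x_u-x_v\|^2$ satisfies the triangle inequality. Let $T$ be the set of vertices with demand, and let $g$ be a Gaussian vector whose coordinates have standard deviation of order $1/\sqrt{\log k}$. The embedding is

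$$f_g(v)=\max_{t\in T}\big\{\langle g,x_t\rangle-d(v,t)\big\}.$$

The triangle inequality makes $f_g$ 1-Lipschitz for every $g$. The penalty is quadratic in $\|x_t-x_v\|$ and the gain is only linear, so for typical $g$ and $v\in T$ the maximum is attained near $v$. Hence $f_g(v)$ responds to a change in $g$ almost as $\langle g,x_v\rangle$ does, and this forces distant points apart.

The formula is McShane's [11]. In [6] it serves to extend a function that is already Lipschitz, whereas we apply it to one that need not be. It also resembles the randomly shifted distances of Miller, Peng and Xu [12]. We have not seen the analysis in Lemma 3.1 elsewhere.

The outer stages become shorter too. Our normalization counts the demand inside the separator, so the guessed denominator and the densest-subgraph subroutine of [6] are not needed. A standard threshold sweep replaces the use of Menger's theorem.

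Sections 4 and 5 are supplements. The first makes the algorithm deterministic, and the second recovers the bound of [6] for balanced separators. We do not revisit the flow-cut theorems, the excluded-minor results or the lower bounds of [6].

## 2 A vector program for vertex cuts

Let $\pi_1,\pi_2$ be non-negative rational weights on $V$. The *sparsity* of a separator is

$$\alpha(A,B,S)=\frac{\pi_1(S)}{\pi_2(A\cup S)\,\pi_2(B\cup S)},$$

taken to be $\infty$ if the denominator vanishes. Let $\alpha(G)$ be its minimum. As in [6, Section 3.6], the parts may be empty (see Appendix A.1).

Put $T=\operatorname{supp}(\pi_2)$ and $k=|T|$. If $k=1$ then $S=T$ is optimal, so assume $k\ge2$. Scaling $\pi_2$ does not affect approximation ratios, so assume also that $\pi_2(V)=1$. We write $c=\pi_1$ for the capacities and $\mu=\pi_2$ for the resulting probability measure.

**The relaxation.** Each vertex has a vector $x_v\in\mathbb R^n$ and a scalar $s_v\ge0$. With the abbreviations

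$$d(u,v)=\|x_u-x_v\|^2,\qquad \Delta=\sum_{u,v\in V}\mu_u\mu_v\,d(u,v),$$

the program is

$$
\begin{array}{rll}
\text{minimize} & \sum_v c_vs_v\\[2pt]
\text{subject to} & d(u,w)\le d(u,v)+d(v,w), & u,v,w\in V,\\
& d(u,v)\le s_u+s_v, & uv\in E,\\
& \tfrac12\Delta+\sum_v\mu_vs_v=1.
\end{array}
$$

This is a semidefinite program of polynomial size. Let $\sigma$ be its value. We work with exact solutions and real arithmetic, and discuss precision in Appendix A.2.

**Lemma 2.1.** $\sigma\le\alpha(G)$.

*Proof.* Take an optimal separator $(A,B,S)$. Let $x_v\in\{0,1\}$ indicate $A$, and let $s_v\in\{0,1\}$ indicate $S$. The triangle constraints hold. The edge constraints hold because every edge leaving $A$ ends in $S$. The objective is $c(S)$, and the left side of the last constraint is

$$\mu(A)\mu(B\cup S)+\mu(S)\ \ge\ \mu(A\cup S)\,\mu(B\cup S).$$

Dividing $d$ and $s$ by this left side gives a feasible solution of value at most $\alpha(G)$. □

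## 3 Rounding the vector program

### 3.1 An explicit line embedding

In this subsection, $(x_v)_{v\in V}$ are any vectors for which $d(u,v)=\|x_u-x_v\|^2$ satisfies the triangle inequality. A map $f:V\to\mathbb R$ is *1-Lipschitz* if $|f(u)-f(v)|\le d(u,v)$ for all $u,v$.

Put $L=4\sqrt{\ln k}$. Let $g$ have independent $N(0,L^{-2})$ coordinates, and define

$$f_g(v)=\max_{t\in T}\big\{\langle g,x_t\rangle-d(v,t)\big\},\qquad v\in V. \tag{1}$$

Each term is a 1-Lipschitz function of $v$, and therefore so is $f_g$.

**Lemma 3.1 (Reflection lemma).** *For all $u,v\in T$,*

$$\mathbb E\,|f_g(u)-f_g(v)|\ \ge\ \frac{\|x_u-x_v\|-2}{4L}.$$

*Proof.* Assume $\|x_u-x_v\|>2$, since otherwise there is nothing to prove. Call $g$ *good* if

$$\langle g,x_t-x_{t'}\rangle\le\|x_t-x_{t'}\|\qquad\text{for all }t,t'\in T.$$

By the Gaussian tail bound and a union bound, $g$ fails to be good with probability at most $k^2e^{-L^2/2}=k^{-6}\le 1/64$.

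For $w\in\{u,v\}$, write $f_g(w)=\langle g,x_w\rangle+R_w(g)$, where

$$R_w(g)=\max_{t\in T}\big\{\langle g,x_t-x_w\rangle-\|x_t-x_w\|^2\big\}.$$

Let $g$ be good and let $t$ attain this maximum. The term indexed by $w$ is zero, so $0\le R_w(g)\le\|x_t-x_w\|-\|x_t-x_w\|^2$. Hence

$$\|x_t-x_w\|\le1. \tag{2}$$

For any other vector $g'$, using the same $t$ in $R_w(g')$ gives $R_w(g)-R_w(g')\le\langle g-g',x_t-x_w\rangle\le\|g-g'\|$. By symmetry,

$$|R_w(g)-R_w(g')|\le\|g-g'\|\qquad\text{whenever $g$ and $g'$ are both good.} \tag{3}$$

Now let $e$ be the unit vector along $x_u-x_v$, and take $g'=g-2\langle g,e\rangle e$. This reflection of $g$ has the same distribution as $g$. Consider

$$H(g)=f_g(u)-f_g(v)=\langle g,x_u-x_v\rangle+R_u(g)-R_v(g).$$

The vector $g-g'$ is parallel to $x_u-x_v$. So if $g$ and $g'$ are both good, (3) gives

$$|H(g)|+|H(g')|\ \ge\ |H(g)-H(g')|\ \ge\ \|g-g'\|\,\big(\|x_u-x_v\|-2\big).$$

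The standard normal density is below $0.4$, so $\|g-g'\|=2|\langle g,e\rangle|$ is at least $1/L$ with probability at least $0.6$. With probability at least $0.6-2/64>1/2$, this holds and both vectors are good. Taking expectations gives $2\,\mathbb E|H(g)|\ge(\|x_u-x_v\|-2)/(2L)$. □

Define the *spread* of a map $f$ by

$$\operatorname{spr}(f)=\sum_{u,v}\mu_u\mu_v\,|f(u)-f(v)|.$$

A 1-Lipschitz map has spread at most $\Delta$. Lemma 3.1 gives large spread when many pairs are far apart. When many pairs are close, the distance from a single point suffices. This dichotomy is standard [10, 13, 2], and it yields the weighted line embedding theorem that [6] takes from [2].

**Theorem 3.2.** *A 1-Lipschitz map $f:V\to\mathbb R$ with $\operatorname{spr}(f)\ge\Delta/(576L)$ can be found in expected polynomial time.*

*Proof.* Let $p$ be the probability that $d(u,v)\le\Delta/4$ when $u,v$ are drawn independently from $\mu$. For $o\in V$, let $N_o=\{v:d(o,v)\le\Delta/4\}$. The triangle inequality gives $\sum_u\mu_ud(o,u)\ge\Delta/2$, so

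$$\operatorname{spr}\big(d(o,\cdot)\big)\ \ge\ \sum_{v\in N_o}\mu_v\sum_u\mu_u\big(d(o,u)-d(o,v)\big)\ \ge\ \mu(N_o)\,\frac\Delta4 .$$

Averaging over $o$ drawn from $\mu$, we get

$$\max_o\ \operatorname{spr}\big(d(o,\cdot)\big)\ \ge\ p\Delta/4. \tag{4}$$

The maps $d(o,\cdot)$ are 1-Lipschitz, so this settles the case $p\ge1/2$.

Suppose $p<1/2$. Then $\Delta>0$, and since the statement is invariant under scaling, we may assume $\Delta=36$. Pairs of total measure more than $1/2$ now have $\|x_u-x_v\|>3$. By Lemma 3.1,

$$\mathbb E\operatorname{spr}(f_g)\ge\frac1{8L}=\frac{\Delta}{288L}.$$

As $\operatorname{spr}(f_g)\le\Delta$ always, the spread is at least $\Delta/(576L)$ with probability at least $1/(576L)$. We sample $g$ until this happens. □

### 3.2 From the line to a separator

Let $(x,s)$ be a feasible solution and let $f$ be 1-Lipschitz. The intervals below are the ones used in the charging argument of [6, Lemma 3.9]. Here they define the separator directly.

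> **Algorithm Sweep$(f)$**
>
> 1. Give each vertex the interval $I_v=[f(v)-s_v,\ f(v)+s_v]$.
> 2. For $\theta\in\mathbb R$, let $S_\theta=\{v:\theta\in I_v\}$. Let $A_\theta$ and $B_\theta$ consist of the vertices whose intervals lie strictly to the left and strictly to the right of $\theta$, respectively.
> 3. Return the triple $(A_\theta,B_\theta,S_\theta)$ of least sparsity.

There are at most $4n+1$ distinct triples. For an edge $uv$ we have $|f(u)-f(v)|\le d(u,v)\le s_u+s_v$, so $I_u$ meets $I_v$. Every triple is therefore a separator.

**Lemma 3.3.** *If $M=\frac12\operatorname{spr}(f)+\sum_v\mu_vs_v$ is positive, then Sweep$(f)$ returns a separator of sparsity at most $\frac2M\sum_vc_vs_v$.*

*Proof.* We integrate the numerator and the denominator of the sparsity over $\theta$. For the numerator,

$$\int c(S_\theta)\,d\theta=2\sum_vc_vs_v.$$

For the denominator, note that $u\in A_\theta\cup S_\theta$ and $v\in B_\theta\cup S_\theta$ exactly when $f(u)-s_u\le\theta\le f(v)+s_v$. Let $\ell(u,v)\ge0$ be the length of this range. One of $\ell(u,v)$ and $\ell(v,u)$ equals $|f(u)-f(v)|+s_u+s_v$. Thus

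$$\int\mu(A_\theta\cup S_\theta)\,\mu(B_\theta\cup S_\theta)\,d\theta=\sum_{u,v}\mu_u\mu_v\,\frac{\ell(u,v)+\ell(v,u)}2\ \ge\ M.$$

The least ratio of the two integrands is at most the ratio of their integrals. □

### 3.3 Analysis of the algorithm

Solve the vector program, take $f$ from Theorem 3.2, and run Sweep$(f)$. By the normalization constraint,

$$M\ \ge\ \frac1{576L}\Big(\tfrac12\Delta+\sum_v\mu_vs_v\Big)=\frac1{576L}.$$

By Lemmas 3.3 and 2.1, the output has sparsity at most $1152L\,\sigma\le1152L\,\alpha(G)$. This proves the main theorem.

**Theorem 3.4.** *Let $G=(V,E)$ be a graph with non-negative rational vertex weights $\pi_1,\pi_2$, and let $k=|\operatorname{supp}(\pi_2)|\ge2$. In expected polynomial time, one can find a vertex separator with*

$$\alpha(A,B,S)\ \le\ O\big(\sqrt{\log k}\big)\,\alpha(G).$$

## 4 A deterministic algorithm

The algorithm of [6] inherits the random projections of [2], and ours is random through the choice of $g$. In dimension $O(\log k)$, we can instead try every vector of signs. We use three published facts.

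**(a) Dimension reduction [5].** Given $k\ge 2$ points $(x_t)_{t\in T}$ in Euclidean space, a deterministic polynomial-time algorithm finds points $z_t\in\mathbb R^m$, with $m=O(\log k)$, such that

$$\tfrac12\|x_t-x_{t'}\|\le\|z_t-z_{t'}\|\le\|x_t-x_{t'}\|\qquad\text{for all }t,t'\in T.$$

For the other two facts, let $g$ be uniform on $\{\pm m^{-1/2}\}^m$, and let $g^i$ be $g$ with its $i$th sign reversed.

**(b) The Efron–Stein inequality [4, Chapter 3].** Every real function $R$ of $g$ satisfies $\operatorname{Var}R\le\frac12\,\mathbb E\sum_i\big(R(g)-R(g^i)\big)_+^2$.

**(c) Khintchine's inequality.** For every $z\in\mathbb R^m$, we have $\mathbb E|\langle g,z\rangle|\ge\|z\|/\sqrt{3m}$.

**The embedding.** Put $f_g(v)=\max_{t\in T}\{\langle g,z_t\rangle-d(v,t)\}$. The penalty is still the original $d$, so $f_g$ is 1-Lipschitz.

**The analysis.** For $w\in T$, let $R_w(g)=f_g(w)-\langle g,z_w\rangle$. If $t$ attains the maximum at $w$, then since $\|g\|=1$,

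$$\|z_t-z_w\|^2\le d(w,t)\le\langle g,z_t-z_w\rangle\le\|z_t-z_w\|.$$

So $\|z_t-z_w\|\le1$. Using the same $t$ for $g^i$ gives $R_w(g)-R_w(g^i)\le2m^{-1/2}|(z_t-z_w)_i|$. By (b), $\operatorname{Var}R_w\le2/m$.

For $u,v\in T$, the variable $Y=\langle g,z_u-z_v\rangle$ is symmetric, so $\mathbb E|Y+b|\ge\mathbb E|Y|$ for every constant $b$. Replacing $R_u$ and $R_v$ by their means and applying (c), we get

$$\mathbb E|f_g(u)-f_g(v)|\ \ge\ \frac{\|z_u-z_v\|}{\sqrt{3m}}-2\sqrt{\frac2m}\ \ge\ \frac{\|x_u-x_v\|-12}{4\sqrt m}.$$

The case $p\ge1/2$ of Theorem 3.2 is already deterministic. If $p<1/2$, scale so that $\Delta=4\cdot13^2$. Pairs of total measure more than $1/2$ then have $\|x_u-x_v\|>13$, so some $g$ has

$$\operatorname{spr}(f_g)\ge\frac1{8\sqrt m}=\Omega\Big(\frac{\Delta}{\sqrt{\log k}}\Big).$$

We find it by trying all $2^m=k^{O(1)}$ choices, and continue as in Section 3.3.

**Theorem 4.1.** *Under the assumptions of Theorem 3.4, a separator of sparsity $O(\sqrt{\log k})\,\alpha(G)$ can be found in deterministic polynomial time.*

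## 5 Balanced separators

Throughout this section $c\equiv1$, and $\mu$ is still a probability measure. We use the following observation twice.

**Grouping components.** Let $\frac23\le\delta<1$, and suppose every component of $G-Z$ has measure at most $\delta$. Start with the components as groups, and merge the two lightest groups as long as at least three remain. A merged group has measure at most $2/3$. We end with a separator $(A,B,Z)$ in which $\mu(A),\mu(B)\le\delta$, so its sparsity is at most $|Z|/(1-\delta)^2$.

### 5.1 A ratio that depends on the optimum

Following the idea of [6, Section 6.2], we replace the support of $\mu$ by a net.

**Theorem 5.1.** *If $c\equiv1$ and $\mu(V)=1$, then a separator of sparsity $O\big(\alpha(G)\sqrt{\log(2+\alpha(G))}\big)$ can be found in expected polynomial time.*

*Proof.* Take an optimal solution, so that $\sum_vs_v=\sigma\le\alpha(G)$. If $\Delta\le1$, then $\sum_v\mu_vs_v\ge1/2$, and Lemma 3.3 with $f=0$ gives sparsity at most $4\sigma$. Otherwise, temporarily multiply $d$ and $s$ by $100/\Delta$. Now $\Delta=100$ and $\sum_vs_v\le100\sigma$.

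The set $Z=\{v:s_v>1/4\}$ has at most $400\sigma$ vertices. If every component of $G-Z$ has measure at most $2/3$, grouping gives sparsity $O(\sigma)$. So assume some component $U$ has $\mu(U)>2/3$.

*A small net.* Redefine $T$ to be a maximal subset of $U$ whose pairwise $d$-distances exceed $1$. The balls $Q_t=\{v\in U:d(t,v)\le1/2\}$, for $t\in T$, are disjoint. If $|T|\ge2$, then from each $t\in T$ there is a simple path in $G[U]$ that leaves $Q_t$. Let $w$ be its first vertex outside $Q_t$. Summing the edge constraints along the path up to $w$ gives

$$\tfrac12<d(t,w)\le2\sum_{v\in Q_t}s_v+\tfrac14 .$$

Each ball therefore has $s$-weight more than $1/8$, and in all cases $|T|\le 2+800\sigma$. Define $f_g$ by (1), with this $T$ and with $k=2+800\sigma$.

*Points near the net.* Let $w\in U$, and choose $t_0\in T$ with $d(w,t_0)\le1$. Suppose $g$ is good and $t$ attains the maximum at $w$. With $a=\|x_t-x_w\|$, we have

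$$a^2-1\le d(w,t)-d(w,t_0)\le\langle g,x_t-x_{t_0}\rangle\le\|x_t-x_{t_0}\|\le a+1.$$

So $a\le2$, which is (2) with $2$ in place of $1$. The proof of Lemma 3.1 needs only $|T|\le k$, and it uses $u,v\in T$ only to obtain (2). It therefore gives

$$\mathbb E|f_g(u)-f_g(v)|\ge\frac{\|x_u-x_v\|-4}{4L}\qquad\text{for all }u,v\in U.$$

*The spread.* If $p\ge1/3$, then (4) supplies a map of spread at least $\Delta/12$. Otherwise, the pairs in $U\times U$ with $d(u,v)>25$ have measure at least $4/9-1/3=1/9$. Then $\mathbb E\operatorname{spr}(f_g)\ge1/(36L)$, and we sample as in Theorem 3.2.

Either way we obtain a 1-Lipschitz map of spread $\Omega(\Delta/L)$. After undoing the scaling, Lemma 3.3 gives sparsity $O(L\sigma)$, where $L=O(\sqrt{\log(2+\sigma)})$. □

### 5.2 From ratio cuts to balanced separators

Fix a non-empty set $W\subseteq V$. Call $X\subseteq V$ a *$\delta$-separator for $W$* if each component of $G-X$ contains at most $\delta|W|$ vertices of $W$. Let $\mathsf{opt}$ be the least size of a $\frac23$-separator for $W$. We apply the usual reduction [10, 6].

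**The algorithm.** Let $\nu$ be the uniform probability measure on $W$. Start with $U=V$ and $X=\emptyset$. While $\nu(U)>3/4$, apply Theorem 5.1 to $G[U]$ with $\mu=\nu(\cdot)/\nu(U)$. Name the sides of the resulting separator $(A,B,S)$ so that $\nu(A)\ge\nu(B)$. Add $S$ to $X$, and replace $U$ by $A$.

**The analysis.** In each round, deleting an optimal $\frac23$-separator from $G[U]$ leaves components of $\mu$-measure at most $8/9$. Grouping shows that $\alpha(G[U])\le81\,\mathsf{opt}$. The separator found thus has sparsity at most a fixed bound $\gamma=O(\mathsf{opt}\sqrt{\log(2+\mathsf{opt})})$. In particular $\nu(B\cup S)>0$, and

$$|S|\le\gamma\,\mu(B\cup S)\le\tfrac43\gamma\,\nu(B\cup S).$$

The sets $B\cup S$ from different rounds are disjoint. Hence there are at most $|W|$ rounds, and $|X|\le\frac43\gamma$. Each component of $G-X$ lies either in the final $U$ or in one of the sets $B$, and each such $B$ has $\nu(B)\le1/2$.

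**Corollary 5.2.** *For every graph $G$ and non-empty $W\subseteq V$, a $\frac34$-separator for $W$ of size $O\big(\mathsf{opt}\sqrt{\log(2+\mathsf{opt})}\big)$ can be found in expected polynomial time.*

This is the separator guarantee from which [6, Section 6.3] derives its treewidth approximation for general graphs.

## A Appendix

### A.1 Two notes on the original formulation

**Non-empty sides.** When $\pi_1=\pi_2$ and $G$ is not complete, the convention in [6] is that the output has $A,B\ne\emptyset$. This is easy to arrange. Normalize so that $c=\mu$, and note that

$$\mu(A\cup S)\,\mu(B\cup S)=\mu(S)+\mu(A)\mu(B).$$

Every finite sparsity is thus at most $1$, with equality if a side is empty. If the output has an empty side, replace it by $(\{a\},\{b\},V\setminus\{a,b\})$ for any two non-adjacent vertices $a,b$. Its denominator is positive because $k\ge2$, so its sparsity is no larger.

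**The original relaxation.** Our rounding also bounds the integrality gap of the program in [6, Section 2.3]. That program has vectors $x_i,y_i$ and a unit vector $v$. Its constraints imply that $z_i=v-x_i-y_i$ satisfies $\|z_i\|^2=1-\|x_i\|^2-\|y_i\|^2$. In our notation, it minimizes $\frac1K\sum_ic_i\|z_i\|^2$ subject to constraints that include $\Delta/2\ge K$ and the triangle inequalities.

On an edge $ij$, its constraints make $x_i-x_j$ orthogonal to $y_i-y_j$. Therefore

$$\|x_i-x_j\|^2\le\|z_i-z_j\|^2\le2\|z_i\|^2+2\|z_j\|^2.$$

Setting $s_i=2\|z_i\|^2$ and rescaling gives a solution of our program with at most twice the value.

### A.2 A note about numerical precision

Let $Z_0$ be the set of vertices of capacity zero. Then $\alpha(G)=0$ exactly when $Z_0$ meets $\operatorname{supp}(\mu)$, or $\operatorname{supp}(\mu)$ meets two components of $G-Z_0$. In that case an optimal separator with $S=Z_0$ is found directly.

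Otherwise $\alpha(G)$ is at least the smallest positive capacity, so an exponentially small additive error is harmless. The solution in Lemma 2.1 has $\|x_v\|^2,s_v\le(\min_{t\in T}\mu_t)^{-2}$, so the program can be restricted to a bounded region. In time polynomial in the input size and $\log(1/\varepsilon)$, we then obtain a positive semidefinite Gram matrix and scalars that are optimal and satisfy the linear constraints up to an error $\varepsilon$.

Add $\varepsilon/2$ to each diagonal entry of the Gram matrix and $\varepsilon$ to each $s_v$. Every distance between distinct vertices grows by $\varepsilon$, and all the inequalities now hold exactly. Rescaling restores the normalization.

Finally, rounding the inner products in (1) to within $\varepsilon$ leaves $f_g$ exactly 1-Lipschitz and changes its spread by at most $2\varepsilon$. Polynomially many bits therefore suffice, at the cost of a constant factor in the approximation ratio.
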